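# The Oracle Complexity of Distributionally Robust Batch Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is usually learned from logged data by handing a weighted classification problem to a solver, and for expected reward one call is enough. Si, Zhang, Zhou and Blanchet showed that a policy robust to KL shifts of radius $\delta$ can also be learned with regret of order $n^{-1/2}$. Their guarantee concerns a global optimizer, which their alternating algorithm need not find. We determine how many solver calls this guarantee costs. For two actions, VC dimension $V$ and $T$ calls, the minimax regret is of order $\sqrt{V/n}+\sqrt\delta/T^2$. Hence $\Theta(n^{1/4})$ calls are necessary and sufficient for root-$n$ regret. The lower bound allows arbitrary adaptive queries and outputs outside the policy class. We then classify the analytic $f$-divergences at small radius. The optimization error is of order $T^{-2}$ for the Cressie–Read family and $T^{-1}$ for every other one.

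## 1 Introduction

Personalized decision rules are often trained on one population and deployed on another. Si, Zhang, Zhou and Blanchet [1] address this by maximizing the worst expected reward over a KL ball around the training distribution. They prove that the maximizer of an empirical robust value has regret $O(n^{-1/2})$ and that this rate is optimal. In its dependence on the sample size, robustness is free.

The maximizer must still be computed, and the policy class is typically reached through an expensive solver:

- *Decision trees.* Each optimization is a tree search or a mixed-integer program.
- *Linear rules.* Each optimization is a non-convex weighted classification problem.

Ordinary policy learning runs the solver once. Algorithm 2 of [1] runs it repeatedly, alternating with updates of a scalar dual variable, and has no global guarantee. This leads to our question: *how many solver calls does any method need in order to achieve the robust regret guarantee?*

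### 1.1 Main Challenges

The dual variable can be searched over a grid. To show that nothing is faster, we must rule out two kinds of shortcut.

1. **Other queries.** A learner may use a different dual variable in each region of the context space, so that one call tests many values. It may also query residuals, or probe single contexts.
2. **Other outputs.** A learner may combine the returned policies into a policy outside the class. Boosting methods of this kind can serve many losses at once [14].

The natural defenses conflict. To keep a good policy from being returned, the class needs decoys that outscore it on most queries. Such decoys must resemble the good policy, and so they may let the learner reconstruct it.

### 1.2 Our Message and Managerial Insights

First, robustness has a polynomial computational price. Every learner that makes $T$ calls has worst-case regret $\Omega(\sqrt\delta/T^2)$, however much data it has (Theorem 2). This holds with two actions, three reward values, uniform logging and VC dimension at most 8. Our decoys contain random halves of the relevant information. Two halves from different regions suffice to outscore a good policy, but no combination of decoys recovers one.

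Second, a fixed non-uniform grid attains this rate (Theorem 1). Its calls can run in parallel, and adaptivity or aggregation gains at most a constant factor in the worst case. A decision maker should budget on the order of $1+(\delta n/V)^{1/4}$ calls. A bounded number suffices exactly when $\delta=O(V/n)$.

Third, the choice of divergence matters. The analysis in [1] extends to the Cressie–Read family. We show that this family consists of exactly the analytic divergences with error $T^{-2}$ (Theorem 3). For all others, such as Jensen–Shannon or the sum of KL and $\chi^2$, the error is $T^{-1}$.

### 1.3 Related Work

Later work on robust policy learning treats unknown propensities [2] and concept drift [3]. Its regret bounds also concern a global optimizer, and the algorithm of [2] also alternates. With only two reward values, the robust value is monotone in the mean and one call suffices [4, 5]. Our three reward values are therefore the fewest possible.

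The KL-robust value is the entropic value-at-risk [6]. The closest algorithmic result is that of Hau, Petrik, Ghavamzadeh and Russel [7]. In Markov decision processes, they use a uniform grid in the dual variable and obtain error $O(\sqrt\delta/T)$ in our notation. Marthe et al. [8] trace the optimal policies along that variable. Reductions of risk objectives to linear optimization also appear in [9], and the rate $T^{-2}$ is familiar from the approximation of convex curves [10]. Our upper bounds refine these ideas. The main contributions are the lower bounds and the classification, for which we know of no earlier counterpart.

The oracle model is standard in contextual bandits [11], and Hazan and Koren [12] proved oracle lower bounds for online learning. Our use of good points whose midpoints are bad follows the hiding sets of Kaibel and Weltge [13]. The one-dimensional dual of Cressie–Read balls is known [15], and the associated utilities are the HARA utilities of portfolio separation [16]. Theorem 3 gives an algorithmic converse to that reduction.

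## 2 An Oracle Formulation of Robust Batch Contextual Bandits

### 2.1 Batch Contextual Bandits

We use the model of [1], with rewards scaled to $[0,1]$. A context $X\in\mathcal X$ and potential rewards $(Y(a))_{a\in\mathcal A}$ have joint law $\mathbf P_0$, where $|\mathcal A|=d$. The data are $n$ independent triples $(X_i,A_i,Y_i)$, with $Y_i=Y_i(A_i)$ and $A_i$ drawn from a known policy $\pi_0(\cdot\mid X_i)$.

**Assumption 1.** Given the context, the action is independent of the potential rewards. Moreover, $\pi_0(a\mid x)\ge\eta>0$ for all $a,x$.

**Assumption 2.** One of the following holds.

1. Every conditional reward law has density at least $b>0$ on $[0,1]$.
2. Rewards lie in a finite set $\mathbb D\ni0$, and every value has conditional probability at least $b>0$.

### 2.2 Distributionally Robust Policy Learning

For a policy $\pi:\mathcal X\to\mathcal A$, let $\nu_\pi$ be the law of $Y(\pi(X))$. The robust value of $\pi$ is $\inf\{\mathbf E_{\mathbf P}Y(\pi(X)):D(\mathbf P\|\mathbf P_0)\le\delta\}$. By duality ([17], [1, Lemma 1]) it equals $Q(\nu_\pi)$, where

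$$Q(\nu)=\sup_{\alpha>0}\phi(\nu,\alpha),\qquad \phi(\nu,\alpha)=-\alpha\log\mathbf E_\nu e^{-Y/\alpha}-\alpha\delta .$$

The regret relative to a class $\Pi$ is $R(\pi)=\sup_{\pi'\in\Pi}Q(\nu_{\pi'})-Q(\nu_\pi)$.

As in [1], let $\kappa=\int_0^1\sqrt{\log N_H(\epsilon^2)}\,d\epsilon$. Here $N_H$ is the largest covering number of $\Pi$ in normalized Hamming distance on $n$ contexts.

### 2.3 Learning with a Policy Optimization Oracle

**Definition 1.** A *query* is a finite list of contexts $x_l$, weights $w_l(a)\ge0$ and payoffs $r_l(a)\in\mathbf R$. It gives each policy the score

$$\operatorname{sc}(\pi)=\frac{\sum_l w_l(\pi(x_l))\,r_l(\pi(x_l))}{\sum_l w_l(\pi(x_l))},$$

taken to be $-\infty$ when the denominator vanishes. The *oracle* returns a policy in $\Pi$ of maximal score. An *instance* consists of $\mathbf P_0$, $\pi_0$, $\Pi$ and a fixed tie-breaking rule.

Taking $w\equiv1$ gives cost-sensitive classification, which is all our algorithms use. General weights cover the self-normalized policy update in Algorithm 2 of [1].

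**Definition 2.** A *$T$-call learner* knows $\mathcal X,\mathcal A,\pi_0$ and the parameters of the problem, sees the data, and accesses $\Pi$ only through at most $T$ adaptive queries. It may use randomness and unlimited computation, and it may output any map $\hat\pi:\mathcal X\to\mathcal A$. It is *proper* if $\hat\pi\in\Pi$ on every instance.

## 3 Distributionally Robust Policy Learning with $T$ Calls

### 3.1 Algorithm

Define

$$\hat F_\pi(s)=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{\pi(X_i)=A_i\}\,\mathbf 1\{Y_i\le s\}}{\pi_0(A_i\mid X_i)} .$$

Let $\hat\nu_\pi$ have distribution function $\hat F_\pi/\hat F_\pi(1)$, or be the point mass at $0$ if $\hat F_\pi(1)=0$. Then $Q(\hat\nu_\pi)$ is the estimator of [1].

> **Algorithm 1.**
> 1. Set $\bar\alpha=1/\max(\sqrt\delta,\delta)$ and $\alpha_j=\bar\alpha(j/T)^3$ for $j=1,\dots,T$.
> 2. For each $j$, obtain $\hat\pi_j$ from the query on $X_1,\dots,X_n$ with $w\equiv1$ and
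> $$r_i(a)=-\frac{\mathbf 1\{a=A_i\}}{\pi_0(A_i\mid X_i)}\left(e^{-Y_i/\alpha_j}-e^{-1/\alpha_j}\right).$$
> 3. Return the $\hat\pi_j$ with the largest $Q(\hat\nu_{\hat\pi_j})$.

### 3.2 Performance Guarantee

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathbf E R(\hat\pi)\le\frac{C(\kappa+1)}{b\eta\sqrt n}+\varepsilon_T,\qquad \varepsilon_T=36\left(5+\log\frac{2+\delta}{b}\right)\frac{\min(\sqrt\delta,1)}{T^2},$$

where $C$ is a universal constant.

The first term has the order of the bound in [1]. The second comes from the following lemma, which needs no lower bound on the optimal dual variable.

**Lemma 1.** Under Assumption 2, every policy satisfies $\max_j\phi(\nu_\pi,\alpha_j)\ge Q(\nu_\pi)-\varepsilon_T$.

Both proofs are in Appendix A.2.

### 3.3 Lower Bound

**Theorem 2.** There is a universal $c>0$ with the following property. For all $\delta\in(0,1]$, all $n,T\ge1$ and every $T$-call learner, there is an instance on which

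$$\mathbf E R(\hat\pi)\ge\frac{c\sqrt\delta}{T^2}.$$

The instance has two actions, $\pi_0\equiv1/2$, $\mathbb D=\{0,1/2,1\}$, $b=1/200$, and a class of VC dimension at most 8.

**Corollary 1.** Fix $b\le1/200$ and $\eta\le1/2$. For $\delta\in(0,1]$ and $V\ge8$, consider the two-action instances that satisfy Assumptions 1 and 2 and have VC dimension at most $V$. Then

$$\inf_{T\text{-call learners}}\ \sup_{\text{instances}}\mathbf E R(\hat\pi)\ \asymp\ \min\left\{1,\sqrt{V/n}\right\}+\frac{\sqrt\delta}{T^2},$$

with constants depending only on $b$ and $\eta$.

We now give the construction and its three key properties. The proofs are in Appendix A.3.

**A level curve.** Write $(u,v)$ for the law on $\{0,1/2,1\}$ with mass $u$ at $0$ and mass $v$ at $1$. Put $h=\sqrt{1-e^{-\delta}}$ and $\Gamma(u)=(\sqrt u+h)^2$. Then $\sqrt{\delta/2}\le h\le0.8$, and on $[1/200,1/100]$,

$$1/200\le\Gamma\le0.81,\qquad 1\le\Gamma'\le13,\qquad \Gamma''\le-500h. \tag{1}$$

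**Lemma 2.** If $u\in[1/200,1/100]$ and $0\le v\le\Gamma(u)$, then $Q(u,v)\le\frac12-\frac{\Gamma(u)-v}{50}$. Equality holds when $v=\Gamma(u)$.

**The environment.** Fix integers $m$ and $N$. Let

$$\zeta=\frac1{200(m+1)},\qquad u_j=\frac1{200}+j\zeta,\qquad z_j=(u_j,\Gamma(u_j))\qquad(0\le j\le m+1).$$

Contexts are uniform on $[m]\times[N]\times\{\pm1\}$. The *cell* $C_j$ consists of those with first coordinate $j$. Draw independent uniform signs $\xi_{jk}$ and split each cell into

$$H_j=\{(j,k,\xi_{jk}):k\in[N]\},\qquad L_j=C_j\setminus H_j .$$

Contexts in $H_j$ have *type* $j-1$, and contexts in $L_j$ have type $j$.

Action 0 has reward law $\bar z=(z_0+z_1)/2$ everywhere. At a context of type $i$, action 1 has law $\bar z+m(z_{i+1}-z_i)$. The two rewards are conditionally independent. By (1), all these laws have $u,v\ge1/200$ and $u+v\le0.89$, so Assumption 2 holds with $b=1/200$.

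Identify a policy with the set on which it takes action 1. Let

$$S_t=C_1\cup\dots\cup C_t,\qquad \pi_j^*=S_{j-1}\cup H_j=S_j\setminus L_j .$$

**Lemma 3.** Each $\pi_j^*$, $j\in[m]$, has robust value $1/2$. Every policy $\pi$ satisfies

$$Q(\nu_\pi)\le\frac12-\frac{h}{64000\,m}\,\min_{j\in[m]}\mathbf P_0\big(\pi(X)\ne\pi_j^*(X)\big).$$

**The class.** Draw uniformly random subsets $R_j^+,R_j^-\subset[N]$, independently of each other and of the signs. Let $H_j'$ be the part of $H_j$ with $k\in R_j^+$, and let $L_j'$ be the part of $L_j$ with $k\in R_j^-$. For $0\le t\le m$ and $I\subset[m]$ with $|I|\le2$, define the decoy

$$\pi_{t,I}=\Big(S_t\cup\bigcup_{i\in I,\ i>t}H_i'\Big)\setminus\bigcup_{i\in I,\ i\le t}L_i' .$$

Let $\Pi_0$ be the set of decoys, and let $\Pi_j=\Pi_0\cup\{\pi_j^*\}$. The oracle lists the indices $(t,I)$ in a fixed order, puts $\pi_j^*$ last, and returns the first maximizer. The environment does not depend on $j$.

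The *null run* is the learner's run on $\Pi_0$. A policy *wins* a query if its score strictly exceeds that of the answer. If $\pi_j^*$ wins no query of the null run, then the run on $\Pi_j$ equals the null run.

**Lemma 4.** For every $T$-call learner, the expected number of $j\in[m]$ for which $\pi_j^*$ wins some query of the null run is at most $14T$.

The same level curve shows that more iterations do not repair the alternating method.

**Example 1.** Fix $\delta\le1$ and any starting value $\alpha_0>0$ for Algorithm 2 of [1]. By formula (A.3) below, different laws on the curve have different dual maximizers, and $\phi(\cdot,\alpha_0)$ is not constant along the curve. Choose two such laws, the first strictly better at $\alpha_0$. The first is also strictly better at its own maximizer. By continuity, both comparisons survive when its coordinate $v$ is lowered by a small $g>0$.

Assign these laws to two actions, and let $\Pi$ be the two constant policies. With probability tending to one as $n\to\infty$, the algorithm selects the first policy and never leaves it. By Lemma 2 its regret is then at least $g/50$.

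## 4 Extension to $f$-divergence Uncertainty Sets

We now replace KL by $D_f(\mathbf P\|\mathbf P_0)=\int f(d\mathbf P/d\mathbf P_0)\,d\mathbf P_0$. The robust value is again a function $Q^f(\nu_\pi)$ of the reward law, because passing to the reward cannot increase the divergence and every reweighting of the reward lifts to $\mathbf P_0$. Joint convexity of $D_f$ makes $Q^f$ convex. Write $R^f$ for the regret.

**Assumption 3.** The function $f$ is real analytic on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$ and $f(0)=f(0+)$. Assumption 2.2 holds with $\mathbb D=\{0,1/3,2/3,1\}$ and $b<1/4$. The radius satisfies $0<\delta<bf(1/2)$.

Call $f$ *Cressie–Read* if $f''(x)$ is proportional to $x^{k-2}$ for some real $k$. This family includes KL, reverse KL, Hellinger and $\chi^2$. Set

$$\gamma=\begin{cases}2&\text{if }f\text{ is Cressie–Read},\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 3.** For instances satisfying Assumptions 1 and 3, the following hold for all $n,T\ge1$, with $c,C>0$ depending only on $f,b,\delta$.

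1. Some proper $T$-call learner has $\mathbf E R^f(\hat\pi)\le C\big(\frac{\kappa+1}{\eta\sqrt n}+T^{-\gamma}\big)$ on every instance.
2. Every proper $T$-call learner has $\mathbf E R^f(\hat\pi)\ge cT^{-\gamma}$ on some instance with two actions, uniform logging and VC dimension at most 6.
3. Every $T$-call learner has $\mathbf E R^f(\hat\pi)\ge cT^{-\gamma}$ on some instance with $d=12T+4$ actions, uniform logging and $|\Pi|\le d^2$.

Thus proper root-$n$ learning takes $\Theta(n^{1/4})$ calls for Cressie–Read balls and $\Theta(n^{1/2})$ calls for all the others. The exponent is governed by how many equally good reward laws can have pairwise bad mixtures.

**Lemma 5.** There is a law $p^0$ on $\mathbb D$, with all entries above $b$, such that the following holds. For each neighborhood of $p^0$ there is $c>0$ such that, for every $m\ge2$, the neighborhood contains laws $p^1,\dots,p^m$ with

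$$Q^f(p^i)=Q^f(p^0),\qquad Q^f\Big(\frac{p^i+p^j}2\Big)\le Q^f(p^0)-cm^{-\gamma}\quad(i\ne j).$$

The proofs are in Appendix A.4.

## 5 Conclusion

The root-$n$ guarantee of [1] costs $\Theta(n^{1/4})$ calls to a policy optimizer, where ordinary policy learning costs one. Among analytic divergences at small radius, only the Cressie–Read family achieves this count.

Our lower bounds concern oracle access, so they leave room for faster methods that use the structure of a particular class. One case also remains open. Outside the Cressie–Read family, our $T^{-1}$ bound for improper learners uses many actions, and we do not know whether it holds with two.

## Appendix A: Proofs of Main Results

### A.1 Auxiliary Results

Let $F_\pi$ be the distribution function of $\nu_\pi$, and let $\Delta_n=\sup_{\pi\in\Pi,\,s\in[0,1]}|\hat F_\pi(s)-F_\pi(s)|$. Symmetrization and the Rademacher bound in the proof of [1, Theorem 2] give, under Assumption 1,

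$$\mathbf E\Delta_n\le\frac{C(\kappa+1)}{\eta\sqrt n}. \tag{A.1}$$

For two actions and VC dimension at most $V$, we have $\kappa\le C\sqrt V$ [18].

Call a function of policies *additive* if it has the form $\ell(\pi)=\sum_l\ell_l(\pi(x_l))$.

**Lemma A.1.** A query and its answer $\pi^\circ$ determine an additive $\ell$ such that a policy $\pi$ wins if and only if $\ell(\pi)>\ell(\pi^\circ)$.

*Proof.* If $\operatorname{sc}(\pi^\circ)$ is finite, take $\ell_l(a)=w_l(a)(r_l(a)-\operatorname{sc}(\pi^\circ))$. Otherwise take $\ell_l(a)=w_l(a)$. In both cases $\ell(\pi^\circ)=0$, and $\pi$ wins exactly when $\ell(\pi)>0$. ∎

With two actions we subtract $\ell(\emptyset)$ and regard $\ell$ as a signed measure on $\mathcal X$.

### A.2 Proof of the performance guarantee in Section 3.2

Fix $\pi$ and write $W(\alpha)=\mathbf E_{\nu_\pi}e^{-Y/\alpha}$. Both parts of Assumption 2 give

$$W(\alpha)\ge b\alpha(1-e^{-1/\alpha})\ge\frac b{1+1/\alpha}. \tag{A.2}$$

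In the discrete case we even have $W(\alpha)\ge b$.

**Proof of Lemma 1.** Write $\phi(\alpha)=\phi(\nu_\pi,\alpha)$, extended continuously to $0$. Let $Z=e^{-Y/\alpha}/W(\alpha)$ and $K(\alpha)=\mathbf E[Z\log Z]\ge0$. Let $\operatorname{Var}_\alpha$ denote variance under the law with density $Z$. Differentiation gives

$$\phi'=K-\delta,\qquad \phi''=-\frac{\operatorname{Var}_\alpha(Y)}{\alpha^3}=-\frac{\operatorname{Var}_\alpha(\log Z)}{\alpha}.$$

Since $Z\le e^{1/\alpha}$, we have $K(\alpha)\le1/\alpha$. Integrating $|K'|\le1/(4\alpha^3)$ from infinity also gives $K(\alpha)\le1/(8\alpha^2)$. So $\phi'(\bar\alpha)\le0$, and the concave function $\phi$ has a maximizer $\alpha^*\in[0,\bar\alpha]$.

If $\alpha^*\le\alpha_1$, then $\phi'\ge-\delta$ gives $\phi(\alpha^*)-\phi(\alpha_1)\le\delta\bar\alpha/T^3\le\varepsilon_T$.

Otherwise $\alpha_{j-1}<\alpha^*\le\alpha_j$ for some $j\ge2$, and $\phi'(\alpha^*)=0$. We use the inequality

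$$z\log^2z\le(2+\log_+z)(z\log z-z+1).$$

To check it, put $z=e^s$. For $s\le0$ the last factor is $\int_s^0|t|e^t\,dt\ge e^ss^2/2$. For $s>0$ the claim is $(s-2)e^s+s+2\ge0$, and this function is convex with zero value and slope at $0$.

For $\alpha\ge\alpha^*$ we have $K(\alpha)\le\delta$. Since $Z\le1/W$ and $\mathbf EZ=1$, (A.2) gives

$$|\phi''(\alpha)|\le\frac{\mathbf E[Z\log^2Z]}\alpha\le\frac\delta\alpha\Big(2+\log\frac{1+1/\alpha}b\Big).$$

Put $t=j/T$. Then $\alpha_{j-1}\ge\bar\alpha t^3/8$ and $\alpha_j-\alpha_{j-1}\le3\bar\alpha t^2/T$. By Taylor's theorem,

$$\phi(\alpha^*)-\phi(\alpha_j)\le\frac{36\,\delta\bar\alpha}{T^2}\;t\Big(2+\log\frac{1+1/\bar\alpha}b+3\log\frac2t\Big).$$

This is at most $\varepsilon_T$, because $3t\log(2/t)\le6/e<3$, $1/\bar\alpha\le1+\delta$ and $\delta\bar\alpha=\min(\sqrt\delta,1)$. ∎

**Proof of Theorem 1.** By (A.1), it suffices to show $R(\hat\pi)\le10\Delta_n/b+\varepsilon_T$. Since $R\le1$, we may assume $\Delta_n\le b/4$.

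For a function $G$ on $[0,1]$, put

$$W_\alpha[G]=e^{-1/\alpha}+\frac1\alpha\int_0^1e^{-s/\alpha}G(s)\,ds .$$

If $G$ is a distribution function, this is the expectation of $e^{-Y/\alpha}$. Changing $G$ uniformly by $\Delta$ changes it by at most $\Delta(1-e^{-1/\alpha})$.

The policy $\hat\pi_j$ minimizes $W_{\alpha_j}[\hat F_\pi]$ over $\Pi$. So for every $\pi\in\Pi$, (A.2) gives

$$W_{\alpha_j}[F_{\hat\pi_j}]\le W_{\alpha_j}[F_\pi]\Big(1+\frac{2\Delta_n}{b\alpha_j}\Big).$$

Hence $Q(\nu_{\hat\pi_j})\ge\phi(\nu_\pi,\alpha_j)-2\Delta_n/b$. By Lemma 1, the best of the $T$ candidates has regret at most $2\Delta_n/b+\varepsilon_T$.

It remains to bound the loss from selection. The distribution functions of $\hat\nu_\pi$ and $\nu_\pi$ differ by at most $2\Delta_n$.

In the continuous case we argue as in [1]. The quantile functions differ by at most $2\Delta_n/b$, so the rewards can be coupled within this distance. The values of $\phi$ then differ by at most $2\Delta_n/b$.

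In the discrete case, the relative error $z$ in $W(\alpha)$ satisfies $|z|\le\min\{1/2,\,2\Delta_n/(b\alpha)\}$. Hence $\alpha|\log(1+z)|\le4\Delta_n/b$.

In both cases $|Q(\hat\nu_\pi)-Q(\nu_\pi)|\le4\Delta_n/b$, so selection loses at most $8\Delta_n/b$. ∎

### A.3 Proof of the lower bound in Section 3.3

**Proof of Lemma 2.** Put $g=\Gamma(u)-v\in[0,1]$ and $t=e^{1/(2\alpha)}$. Then

$$\mathbf Ee^{(1/2-Y)/\alpha}=1-u-v+ut+v/t=e^{-\delta}+\Big(\sqrt{ut}-\sqrt{\Gamma(u)/t}\Big)^2+g(1-1/t).$$

Therefore

$$\phi((u,v),\alpha)=\frac12-\alpha\log\Big[1+e^\delta\Big(\sqrt{ut}-\sqrt{\Gamma(u)/t}\Big)^2+e^\delta g(1-1/t)\Big]. \tag{A.3}$$

If $g=0$, the maximum is $1/2$, attained only at $t=1+h/\sqrt u$.

For general $g$ and $\alpha\ge1/24$, the subtracted term is at least $\frac g2\alpha(1-e^{-1/(2\alpha)})$. This increases in $\alpha$, so it is at least $g/50$. For $\alpha<1/24$ we have $\phi\le\alpha\log(1/u)<1/4$. ∎

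**Proof of Lemma 3.** Types $0$ and $m$ have mass $1/(2m)$, and the others have mass $1/m$. The policy $\pi_j^*$ takes action 1 exactly on the types below $j$. Its law is therefore

$$\bar z+\tfrac12(z_1-z_0)+\sum_{i=1}^{j-1}(z_{i+1}-z_i)=z_j,$$

which has value $1/2$.

Write $z_{i+1}-z_i=\zeta(1,a_i)$ and $\rho=500h$. By (1), $a_{i-1}-a_i\ge\rho\zeta$.

Let $\pi$ have law $(u,v)$. Then $u\in[u_1-\zeta/2,\,u_m+\zeta/2]$, so $|u-u_j|\le\zeta/2$ for some $j\in[m]$. Let $p^+$ and $p^-$ be the masses of $\pi\setminus\pi_j^*$ and $\pi_j^*\setminus\pi$. The first set contains only types at least $j$, and the second only types below $j$. Hence

$$u-u_j=m\zeta(p^+-p^-),\qquad v-\Gamma(u_j)\le m\zeta(a_jp^+-a_{j-1}p^-).$$

Suppose $u\ge u_j$. These relations and the strong concavity of $\Gamma$ give

$$v\le\Gamma(u_j)+a_j(u-u_j)-m\rho\zeta^2p^-,$$

$$\Gamma(u)\ge\Gamma(u_j)+a_j(u-u_j)+\frac\rho2(u-u_j)(u_{j+1}-u).$$

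Since $u_{j+1}-u\ge\zeta/2$, subtraction gives $\Gamma(u)-v\ge\frac14m\rho\zeta^2(p^++3p^-)$. If $u<u_j$, the same argument with the chord of slope $a_{j-1}$ gives $\Gamma(u)-v\ge\frac14m\rho\zeta^2(3p^++p^-)$.

Finally, $\frac14m\rho\zeta^2\ge h/(1280m)$, and Lemma 2 completes the proof. ∎

**Proof of Lemma 4.** Condition on the signs, the data and the learner's random seed. Only the sets $R_j^\pm$ remain random.

Consider a query of the null run, with $\ell$ from Lemma A.1. Say that it *uses* $j$ if its answer has index $(t,I)$ with $j\in I$. Say that it *marks* $j$ if $\pi_j^*$ wins it and

$$\ell(H_j')\ge\tfrac12\ell(H_j),\qquad \ell(L_j')\le\tfrac12\ell(L_j). \tag{A.4}$$

*Each query marks at most one index.* Suppose that it marks $i<j$. Let $B$ be the value of $\ell$ at the answer. Choose $t\in\{i,j-1\}$ to maximize $\ell(S_t)$, and note that $i\le t<j$. Since both $\pi_i^*$ and $\pi_j^*$ win,

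$$-\ell(L_i)=\ell(\pi_i^*)-\ell(S_i)>B-\ell(S_t),\qquad \ell(H_j)=\ell(\pi_j^*)-\ell(S_{j-1})>B-\ell(S_t).$$

By (A.4),

$$\ell(\pi_{t,\{i,j\}})=\ell(S_t)-\ell(L_i')+\ell(H_j')>B.$$

So a decoy wins the query, which contradicts the optimality of the answer.

Let $U_j$ and $M_j$ be the events that $j$ is ever used and ever marked. Each query uses at most two indices, so

$$\sum_j\Pr(U_j)\le2T,\qquad \sum_j\Pr(U_j\cup M_j)\le3T .$$

*Removing one index.* Run the learner on the decoys with $j\notin I$, kept in the same order. This auxiliary run does not depend on $R_j^\pm$. Outside $U_j$ it coincides with the null run, by induction on the queries.

Let $E_j$ be the event that $\pi_j^*$ wins a query of the auxiliary run. On $E_j$, take the function $\ell$ of the first such query. Both $E_j$ and this $\ell$ are determined without $R_j^\pm$.

A uniformly random subset has the same law as its complement. So each inequality in (A.4) holds with conditional probability at least $1/2$, and the two are conditionally independent. When both hold, either $U_j$ occurs, or the two runs coincide and $j$ is marked. Therefore $\Pr(E_j)\le4\Pr(U_j\cup M_j)$.

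If $\pi_j^*$ wins a query of the null run, then $U_j\cup E_j$ occurs. Summing over $j$ gives $2T+12T=14T$. ∎

**Proof of Theorem 2.** We first bound the VC dimension. On nine contexts, the restriction of $\pi_{t,I}$ is determined by the restriction of $S_t$ and by the members of $I$ whose cells meet those contexts. So $\Pi_j$ has at most $10(1+9+36)+1=461<2^9$ restrictions.

Take $m=28T$, and draw $J$ uniformly from $[m]$, independently of everything else. By Lemma 4, the run on $\Pi_J$ equals the null run with probability at least $1/2$.

Next consider the output $\hat\pi$ of the null run. Call the pair of contexts $(j,k,\pm1)$ *unseen* if $k\notin R_j^+\cup R_j^-$ and the pair contains no $X_i$. The output is determined by the seed, the data, the sets $R_j^\pm$ and the signs of the seen pairs. Given these, the signs of the unseen pairs are independent and uniform.

On an unseen pair in $C_j$, the output agrees with $\pi_j^*$ at both contexts for at most one value of the sign. Each unsampled pair is unseen with probability $1/4$, independently. Hence the number of pairs in $C_j$ on which $\hat\pi$ and $\pi_j^*$ differ stochastically dominates $\operatorname{Bin}(N-n,1/8)$.

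Choose $N$ so large that this binomial is below $N/10$ with probability at most $1/(4m)$. Then, with probability at least $3/4$,

$$\min_j\mathbf P_0\big(\hat\pi(X)\ne\pi_j^*(X)\big)\ge\frac1{20m}.$$

This event and the equality of the two runs hold together with probability at least $1/4$. By Lemma 3, the regret on $\Pi_J$ is then at least $h/(1280000\,m^2)$, and it is never negative. Since $h\ge\sqrt{\delta/2}$, the average regret is at least $c\sqrt\delta/T^2$. Some fixed choice of the signs, the sets and $J$ attains at least this average. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1, $\kappa\le C\sqrt V$ and $R\le1$. In view of Theorem 2, only the statistical lower bound remains. We use the hypercube argument, as in [1, Theorem 3].

Let $X$ be uniform on $[V]$, let $\Pi$ contain all policies, and let logging be uniform. Rewards are Bernoulli. Action 0 has mean $0.8$. Action 1 has mean $0.8\pm\epsilon$, with an independent uniform sign at each context and $\epsilon=0.1\min\{1,\sqrt{V/n}\}$.

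Flipping one sign changes the law of the data by KL divergence at most $\frac n{2V}\cdot\frac{4\epsilon^2}{0.09}\le\frac29$. By Pinsker's inequality, the total variation distance is at most $1/3$. So each context receives the wrong action with probability at least $1/3$, and the expected loss in mean reward is at least $\epsilon/3$.

The function $g(p)=Q(\operatorname{Ber}(p))$ is convex, with $g(0)=0$. Since $\log(10/3)>1\ge\delta$, we have $g(0.7)\ge c_0$ for a universal $c_0>0$. Thus $g$ has slope at least $c_0$ on $[0.7,0.9]$, and the expected robust regret is at least $c_0\epsilon/3$. ∎

### A.4 Proof of the extension results in Section 4

**The dual problem.** Let $\mathcal P$ be the set of laws on $\mathbb D$ with all entries at least $b$. Let $\psi$ be the convex conjugate of $f$. On the open interval $\mathcal I=f'((0,\infty))$ it is analytic, with $\psi'=(f')^{-1}>0$ and $\psi''>0$.

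For $\theta=(\lambda,\mu)$ put $s_y=(\mu-y)/\lambda$. Let $\Theta$ be the open convex set on which $\lambda>0$ and every $s_y$ lies in $\mathcal I$. On $\Theta$ define $x_y=\psi'(s_y)$ and

$$\Phi(p,\theta)=\mu-\lambda\delta-\lambda\sum_yp_y\psi(s_y).$$

Using $\psi(s_y)=x_yf'(x_y)-f(x_y)$, we find

$$\nabla_\theta\Phi=\Big(\sum_yp_yf(x_y)-\delta,\ \ 1-\sum_yp_yx_y\Big). \tag{A.5}$$

The Hessian is $-\lambda^{-1}\sum_yp_y\psi''(s_y)(-s_y,1)^\top(-s_y,1)$. It is negative definite because the $s_y$ are distinct.

Fix $p\in\mathcal P$. Since $\delta<bf(1/2)$, every feasible law $q$ has $q_y>p_y/2$. The law $p$ is strictly feasible. So the worst-case law satisfies the Lagrange conditions $y+\lambda f'(q_y/p_y)=\mu$ with $\lambda\ge0$.

These equations force $\lambda>0$, so the divergence constraint is active. Thus $q_y=p_yx_y$, the gradient (A.5) vanishes, and $\Phi=\sum_yq_yy=Q^f(p)$.

It follows that $\Phi(p,\cdot)$ has a unique maximizer $\theta(p)$, with value $Q^f(p)$. By the implicit function theorem, $\theta(p)$ is smooth. Let $\mathcal K\subset\Theta$ be the convex hull of $\theta(\mathcal P)$, which is compact. The Hessian is bounded and uniformly negative definite on $\mathcal P\times\mathcal K$, so on that set

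$$c\,|\theta-\theta(p)|^2\le Q^f(p)-\Phi(p,\theta)\le C\,|\theta-\theta(p)|^2. \tag{A.6}$$

**Proof of Lemma 5.** Take $p$ in the interior of $\mathcal P$, a three-dimensional set, and a direction $\dot p$ with $\sum_y\dot p_y=0$. Regard $1$, $x$, $f(x)$ and $xf'(x)$ as vectors indexed by $y\in\mathbb D$.

By (A.5), the derivative of $\theta$ along $\dot p$ vanishes exactly when $\dot p$ is orthogonal to $x$ and $f(x)$. The vectors $1,x,f(x)$ are independent, since $f$ is strictly convex and the $x_y$ are distinct. So $\theta(\cdot)$ has rank two everywhere and is an open map.

The derivative of $Q^f$ along $\dot p$ is $-\lambda\sum_y\dot p_y\psi(s_y)$. This linear form is nonzero because $\psi$ is strictly increasing on $\mathcal I$. So the level sets of $Q^f$ are smooth surfaces. On such a surface $\theta$ has rank at least one. It has rank two wherever

$$\mathcal D(\theta)=\det\big(1,\ x,\ f(x),\ xf'(x)\big)\ne0 .$$

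Suppose that $\mathcal D$ vanishes on all of $\Theta$. Fix $s\in\mathcal I$, take $\mu=\lambda s$, and let $\lambda\to\infty$. The four points $x_y$ converge to $x=\psi'(s)$. Dividing $\mathcal D$ by their Vandermonde determinant and passing to the limit shows that the Wronskian of $1,x,f,xf'$ vanishes at every $x>0$. This Wronskian is

$$f''\,(xf')'''-f'''\,(xf')''=(f'')^2\Big(\frac{xf'''}{f''}\Big)' .$$

Hence $xf'''/f''$ is constant, and $f$ is Cressie–Read.

If $f$ is not Cressie–Read, the analytic function $\mathcal D$ is therefore nonzero on a dense subset of $\Theta$. Since $\theta(\cdot)$ is open, some interior $p^0$ has $\mathcal D(\theta(p^0))\ne0$. Near $p^0$, the map $\theta$ is a diffeomorphism from the level surface onto an open planar set. A square grid in that set gives $m$ laws with $|\theta(p^i)-\theta(p^j)|\ge cm^{-1/2}$.

If $f$ is Cressie–Read, take any interior $p^0$ and a curve in its level surface along which $\theta$ has nonzero derivative. This gives $m$ laws with separation $c/m$.

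In both cases the separation is $cm^{-\gamma/2}$. Let $\bar\theta=\theta((p^i+p^j)/2)$. Since $\Phi$ is affine in $p$, (A.6) gives

$$Q^f\Big(\frac{p^i+p^j}2\Big)=\frac{\Phi(p^i,\bar\theta)+\Phi(p^j,\bar\theta)}2\le Q^f(p^0)-\frac c4|\theta(p^i)-\theta(p^j)|^2 .$$

This proves the lemma. ∎

**Proof of Theorem 3, part 1.** We may assume $T\ge2$. Write

$$\Phi(p,\theta)=e(\theta)+\sum_yp_yU_\theta(y),\qquad U_\theta(y)=\int_0^y\psi'\Big(\frac{\mu-t}\lambda\Big)dt,$$

where $e(\theta)=\mu-\lambda\delta-\lambda\psi(\mu/\lambda)$. Define

$$\hat\Phi(\pi,\theta)=e(\theta)+\frac1n\sum_i\frac{\mathbf 1\{\pi(X_i)=A_i\}}{\pi_0(A_i\mid X_i)}U_\theta(Y_i).$$

On $\Pi\times\mathcal K$ this is within $C\Delta_n$ of $\Phi(\nu_\pi,\theta)$. For fixed $\theta$, one call maximizes it over $\Pi$.

Suppose a compact set $G\subset\mathcal K$ comes within distance $\epsilon$ of every point of $\mathcal K$. By (A.6), maximizing $\hat\Phi$ over $\Pi\times G$ gives regret at most $C(\Delta_n+\epsilon^2)$. A net of $T$ points has $\epsilon\le CT^{-1/2}$. With (A.1), this proves the bound for $\gamma=1$.

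Now let $f''(x)=x^{k-2}$, after rescaling $f$ and $\delta$. Then $\psi'(s)=(1+(k-1)s)^{1/(k-1)}$, or $e^s$ if $k=1$. So all $U_\theta$ with the same value of $\tau=\lambda+(k-1)\mu$ are positive multiples of one another. One call therefore serves an entire level segment of $\tau$ in $\mathcal K$.

Let $G$ be the union of $T$ such segments, at equally spaced values of $\tau$ that include its two extremes on $\mathcal K$. From any point of $\mathcal K$, move toward a point where $\tau$ takes the farther extreme. We meet $G$ within a fraction $2/(T-1)$ of the way. So $\epsilon\le C/T$, which proves the bound for $\gamma=2$. ∎

**Proof of part 2.** Let $X=(\sigma,y,t)$ be uniform on $\{\pm1\}\times\{1/3,2/3,1\}\times[0,1]$, and write $\mathbf e_y$ for the point mass at $y$. Give action $a\in\{0,1\}$ the law $p^0+(2a-1)\epsilon_0(\mathbf e_y-\mathbf e_0)$, where $\epsilon_0>0$ is small enough that these laws lie in $\mathcal P$.

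The threshold policies $\mathbf 1\{t\le t_y\}$ realize every law in a neighborhood of $p^0$. Apply Lemma 5 to this neighborhood with $m=2T$, and let $\pi_i$ realize $p^i$. Let $\pi_{ij}$ follow $\pi_i$ when $\sigma=1$ and $\pi_j$ when $\sigma=-1$. Its law is $(p^i+p^j)/2$.

Put $\Pi_0=\{\pi_{ij}:i\ne j\}$ and $\Pi_J=\Pi_0\cup\{\pi_{JJ}\}$, with $\pi_{JJ}$ last in the tie-breaking order. Each policy consists of thresholds on six intervals, so the VC dimension is at most 6.

Every additive $\ell$ satisfies $\ell(\pi_{ii})+\ell(\pi_{jj})=\ell(\pi_{ij})+\ell(\pi_{ji})$. By Lemma A.1, at most one $\pi_{jj}$ wins each query of the run on $\Pi_0$. For uniform $J$, the runs on $\Pi_J$ and $\Pi_0$ thus agree with probability at least $1/2$. A proper learner then outputs a member of $\Pi_0$, which has regret at least $cm^{-\gamma}$. ∎

**Proof of part 3.** Let $m=d=12T+4$, and take $p^1,\dots,p^m\in\mathcal P$ from Lemma 5. Contexts are uniform on $\{\pm1\}\times[N]$, and we call the first coordinate the *side*. At each context $x$, draw an independent uniform permutation $\sigma_x$ of $[m]$, and give action $\sigma_x(j)$ the law $p^j$. Let $\pi_{ij}$ play $\sigma_x(i)$ on side $+1$ and $\sigma_x(j)$ on side $-1$.

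Set $\xi_1=\xi_2=1$ and $\xi_3=\xi_4=-1$, and draw the remaining $\xi_j$ as independent uniform signs. Put

$$\Pi_0=\{\pi_{ij}:\xi_i=1,\ \xi_j=-1\},\qquad \Pi_J=\Pi_0\cup\{\pi_{JJ}\},$$

with $J$ uniform on $\{5,\dots,m\}$. Ties follow a fixed order of the pairs, with $\pi_{JJ}$ last.

We argue as in Lemma 4. For $j\ge5$, let $U_j$ be the event that some answer of the null run involves $j$. Let $E_j$ be the event that $\pi_{jj}$ wins a query of the auxiliary run on the members of $\Pi_0$ that do not involve $j$. That run does not depend on $\xi_j$.

On $E_j$, let $\pi_{ik}$ be the answer to the first query won. Since

$$\ell(\pi_{jk})+\ell(\pi_{ij})=\ell(\pi_{jj})+\ell(\pi_{ik}),$$

one of $\pi_{jk}$ and $\pi_{ij}$ also wins it. With conditional probability $1/2$ that policy belongs to $\Pi_0$, which forces $U_j$. So $\Pr(E_j)\le2\Pr(U_j)$ and $\sum_{j\ge5}\Pr(U_j\cup E_j)\le6T$. Hence the run on $\Pi_J$ equals the null run with probability at least $1/2$.

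The output $\hat\pi$ of the null run is determined by the seed, the data, the signs, and the values $\sigma_x(j)$ for $x$ on side $\xi_j$. Condition on these. At each unsampled context, at least two labels remain unassigned, and they are matched to the remaining actions uniformly and independently across contexts. So at each unsampled context on side $-\xi_j$, we have $\hat\pi(x)=\sigma_x(j)$ with probability at most $1/2$.

Let $\omega_j=\mathbf P_0(\hat\pi(X)=\sigma_X(j))$. For large $N$, Hoeffding's inequality gives $\max_j\omega_j\le4/5$ with probability at least $3/4$. By convexity and Lemma 5,

$$Q^f(\nu_{\hat\pi})=Q^f\Big(\sum_{i,j}\omega_i\omega_j\frac{p^i+p^j}2\Big)\le Q^f(p^0)-cm^{-\gamma}\Big(1-\sum_j\omega_j^2\Big).$$

This inequality holds for every policy, so the regret on $\Pi_J$ is never negative. With probability at least $1/4$, it is at least $cm^{-\gamma}/5$. Averaging yields a fixed instance with the claimed expected regret. ∎
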